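# Efficient Active Learning of Noisy Halfspaces under Every Smooth Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose active learners adapt their label complexity to the data distribution, but they are intractable in the presence of noise. The known efficient learners with sharp label complexity need a distribution of a particular shape, such as uniform or log-concave. We give an efficient algorithm that needs no such shape. It works for every distribution whose density is at most $1/\sigma$ with respect to an unknown isotropic log-concave measure, or to the uniform measure on the hypercube. The algorithm learns an arbitrary halfspace to error $\epsilon$ under adversarial noise of rate $\tilde\Omega(\epsilon)$, in time $\mathrm{poly}(d,\frac1\epsilon,\ln\frac1\sigma)$. It queries $\tilde O(\varphi d)$ labels, where $\varphi$ is a version of the Zhang–Chaudhuri refinement of the disagreement coefficient. We also give a Perceptron-based online algorithm that makes $\tilde O(d+N)$ mistakes against an adaptive smoothed adversary who corrupts $N$ labels.

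## 1 Introduction

We consider active learning of halfspaces. The learner draws unlabeled examples freely and pays for each label it requests. Some labels are wrong. We want a learner that is fast, tolerates almost as much noise as its target error, and requests few labels.

The statistical side of this problem has a general theory. Disagreement-based algorithms use $\tilde O(\theta d)$ labels, where $\theta$ is the disagreement coefficient [H07, DHM07]. Zhang and Chaudhuri [ZC14] replace $\theta$ by a quantity that can be much smaller. For homogeneous halfspaces on the sphere, $\theta$ is of order $\sqrt d$, while their quantity is logarithmic. These results apply to every distribution. However, the algorithms minimize the 0-1 loss, and that of [ZC14] also solves linear programs of exponential size.

Monteleoni [M06] asked for efficient algorithms for general active learning. Yan and Zhang [YZ17] obtained an efficient, noise-tolerant and nearly label-optimal algorithm for homogeneous halfspaces under the uniform distribution on the sphere. Later work extended this to log-concave and similar distributions [S21, ZL21]. All these algorithms query in a band around the current hyperplane. Their analyses use the fact that the disagreement of two halfspaces is comparable to their angle. This fails when the data have clusters, gaps or nearly degenerate directions, or are discrete.

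Some assumption is needed: for arbitrary distributions, tolerating noise $\epsilon/\mathrm{polylog}(d)$ is hard under an assumption on refuting random XOR formulas [D16]. We show that an upper bound on the density suffices.

### 1.1 Our Results

Call a distribution *$\sigma$-smooth* if its density is at most $1/\sigma$ with respect to a base measure that is isotropic log-concave or uniform on the hypercube. For example, a Gaussian conditioned on any event of probability $\sigma$ is $\sigma$-smooth. The learner knows $\sigma$, but neither the distribution nor the base measure. The notations $\tilde O,\tilde\Omega$ hide powers of $\ln\frac d{\sigma\epsilon\delta}$.

Our label complexity is governed by a coefficient $\varphi$ (Definition 3). Informally, it is the least number such that, at every scale $r\ge\epsilon$, one region of mass $\varphi r$ contains almost all the errors of each halfspace with error $r$.

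**Theorem 1 (Informal).** *Suppose the unlabeled distribution is $\sigma$-smooth, and the labels differ from a halfspace $h^\star$ with probability at most $\epsilon/\mathrm{polylog}\frac d{\sigma\epsilon\delta}$. Then with probability at least $1-\delta$, Algorithm 1 (1) outputs a halfspace that disagrees with $h^\star$ with probability at most $\epsilon$; (2) queries $\tilde O(\varphi d)$ labels; (3) draws $\tilde O(d^2/\epsilon)$ unlabeled examples; (4) runs in time $\mathrm{poly}(d,\frac1\epsilon,\ln\frac1{\sigma\delta})$.*

To our knowledge, no efficient algorithm with this noise tolerance was known to achieve even $\tilde O(\theta d)$ labels for these distributions. Our bound is $\tilde O(d)$ for homogeneous targets under isotropic log-concave distributions. It is $\tilde O(d/p)$ for Gaussian halfspaces whose smaller class has mass $p$. Both match known lower bounds (Section 5.3).

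The main new ingredient is an efficient rule that decides whether to query a point. It queries hardly more often than the best region would, although the usual description of that region has exponentially many constraints.

The second ingredient is an online learner that does not need independent examples.

**Theorem 2 (Informal).** *Fix a halfspace. In each of $T$ rounds, let an adaptive adversary choose a $\sigma$-smooth distribution for the next example, and let it corrupt $N$ labels in total. With probability at least $1-\delta$, Algorithm 2 makes at most $(d+N)\cdot\mathrm{polylog}\frac{dT}{\sigma\delta}$ mistakes. It takes time $\mathrm{poly}(d,\ln\frac T{\sigma\delta})$ per round.*

*Table 1: Learning halfspaces with adversarial noise.*

| Algorithm | Distribution and target | Noise | Labels | Time |
|---|---|---|---|---|
| [ZC14] | arbitrary | $\Omega(\epsilon)$ | $\tilde O(\varphi d)$ | superpolynomial |
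| [YZ17] | uniform on sphere, homogeneous | $\tilde\Omega(\epsilon)$ | $\tilde O(d)$ | polynomial |
| [S21] | isotropic log-concave, homogeneous | $\Omega(\epsilon)$ | $\tilde O(d)$ | polynomial |
| [DIM26] | uniform on hypercube | $\tilde\Omega(\epsilon)$ | $\mathrm{poly}(d,\frac1\epsilon)$ | polynomial |
| This work | any smooth distribution, any halfspace | $\tilde\Omega(\epsilon)$ | $\tilde O(\varphi d)$ | polynomial |

The results have two limitations. First, our powers of the logarithm are large and unoptimized, so the specialized results in Table 1 have better logarithmic factors in their own settings. Second, $\varphi$ allows fewer errors outside the region than the coefficient of [ZC14] does. Up to constants, it lies between their coefficient and $\theta$. We do not claim that $\varphi d$ is optimal for each individual distribution.

## 2 Related Work

**Active Learning.** The bounds of [H07, DHM07, ZC14] are our statistical benchmarks. From [DHM07, ZC14] we take the outer loop, which requests labels only in an uncertain region and infers the others. Efficient noise-tolerant learners for structured distributions include [ABL17, YZ17, S21, ZL21]. For general Gaussian halfspaces, [DKM24] prove a lower bound for label queries and circumvent it with membership queries. We query only points drawn from the distribution.

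**Efficient Robust Learning.** The technically closest work is that of Diakonikolas, Iakovidis and Ma [DIM26]. They give a passive, improper learner with error $\tilde O(\nu)$ at noise rate $\nu$, on the hypercube and under a regularity condition there. They observe that the second-moment matrix of the mistakes has few small eigenvalues, and they localize with an ellipsoid in the corresponding eigenspace. We use this device in Algorithms 2 and 4. Their result uses polynomially many independent labeled examples and does not address label savings. The deletion step in Algorithm 4 adapts the outlier removal of [BFKV98, DV04]. Our query rule also uses the description-length argument from adaptive data analysis [DFH+15].

**Smoothed Online Learning.** Regret logarithmic in $1/\sigma$ is attainable by inefficient algorithms [HRS21]. For halfspaces, [BS22] give an efficient algorithm with a logarithmic mistake bound when the labels are noiseless. Their Perceptron bound for corrupted labels grows polynomially with the horizon.

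## 3 Definitions and Settings

Let $d\ge3$. Examples are written $x=(x',1)\in\mathbb R^d$, so the classifiers $h_w(x)=\mathrm{sign}(w\cdot x)$ are all affine halfspaces in $x'$. We set $\mathrm{sign}(0)=1$. For a subspace $W$, we write $v_W$ and $v_{W^\perp}$ for the orthogonal projections of $v$.

**Definition 1 (Smoothness).** Fix a base measure $\gamma$ under which $x'$ is isotropic log-concave or uniform on $\{\pm1\}^{d-1}$. A distribution $\mu$ is *$\sigma$-smooth* if $\mu(E)\le\gamma(E)/\sigma$ for every event $E$.

Labeled examples $(x,y)$ are i.i.d. with a $\sigma$-smooth marginal $\mu$. The learner sees $x$ and may query $y$.

**Definition 2 (Adversarial Noise).** The labels satisfy the *$\nu$-adversarial noise condition* with respect to a halfspace $h^\star$ if $\mathbb P[y\ne h^\star(x)]\le\nu$.

Throughout, $L$ is an integer that exceeds a sufficiently large absolute constant and satisfies
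$$\max\{d,1/\sigma,1/\epsilon,1/\delta\}\le e^{L/100}.$$
So $L=O(\ln\frac d{\sigma\epsilon\delta})$ suffices. Put
$$q=\min\{d,L^2\},\qquad \xi=e^{-L/2},\qquad \rho=2^{-L^4},\qquad s_j=2^{-j},\qquad\tau=e^{-L^{47}}.$$

**Definition 3 (Essential Disagreement Coefficient).** Let $\Phi(r)$ be the infimum of $\mu(R)$ over all regions $R$ such that
$$\mu(\{h\ne h^\star\}\setminus R)\le\tau\quad\text{for every halfspace $h$ with }\mu(h\ne h^\star)\le r.$$
Define $\varphi=\max\{1,\ \sup_{r\ge\epsilon}\Phi(r)/r\}$.

Taking $R$ to be the whole disagreement region gives $\varphi\le\max\{1,\theta\}\le1/\epsilon$. The function $\Phi$ is the deterministic version of the minimum abstention probability in [ZC14], where the slack $\tau$ is proportional to $r$.

We use smoothness only through the following lemma.

**Lemma 1.** *There is a unit vector $u$, depending only on $h^\star,\gamma,L$, such that every $\sigma$-smooth $\mu$ satisfies:*

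1. *$\mu(|v\cdot x|>t\|v\|)\le e^{-t/2}$ for every vector $v$ and every $t\ge L$.*
2. *$\mu(\|x_W\|<1)\le\xi$ for every $q$-dimensional subspace $W$.*
3. *$\mu(h^\star(x)\,u\cdot x<\rho)\le\xi$.*
4. *With probability at least $1-2d\xi$, the point $x$ is* typical*, meaning $\sqrt d/(2L)\le\|x\|\le L\sqrt d$.*

We fix this $u$ from now on. Running times count arithmetic operations on real numbers, with eigendecompositions treated as exact. The *bottom space* of a symmetric matrix is the span of the eigenvectors of its $q$ smallest eigenvalues.

## 4 Main Algorithm

Algorithm 1 halves the error in each epoch. It obtains labels through a query rule and passes them to a passive learner.

> **Algorithm 1: Smooth-Active-Perceptron**
>
> 1. Set $h\equiv1$ and $r=1$.
> 2. While $r>\epsilon/(3L^9)$:
>    - Draw a fresh pool for $(h,r)$.
>    - Run the passive learner of Section 6, with parameter $r$, on fresh examples. Query the label of $x$ if Query-Rule$(x)$ says so. Otherwise use the label $h(x)$.
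>    - Replace $h$ by the resulting classifier, and $r$ by $r/2$.
> 3. Draw a fresh pool for $(h,r)$. Output $h_w$, where $w$ is the witness returned by Search$(\{\|v\|\le2\},b_0)$.

A *pool for $(h,r)$* consists of $m=\lceil d^2L^4/r\rceil$ independent vectors $z=h(x)x$ with $x\sim\mu$. It costs no labels. We set $b_0=\rho/(12L^6)$.

### 4.1 The Online Learner

If a Perceptron makes many mistakes and few are due to noise, then the target has small margin on those mistakes. Algorithm 2 uses this to construct regions on which $|u\cdot x|$ is smaller and smaller. Each region has its own rescaled Perceptron.

There are levels $j=0,\dots,J$, where $J=2L^4$. An *open* level has a subspace $W_j$ and a positive definite operator $A_j$ on $W_j$. These define a region and a feature map:
$$K_j=\{x:\|A_j^{-1/2}x_{W_j}\|\le1\},\qquad \psi_j(x)=x_{W_j^\perp}+A_j^{-1/2}x_{W_j}.$$
The level also has a weight vector $w_j$ and a batch of mistakes. To *reset* it is to set $w_j=0$ and empty the batch. Let $M=dL^{30}$.

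> **Algorithm 2: Layered-Perceptron**
>
> Initially only level $0$ is open, with $W_0=\{0\}$, and it is reset. On each example $x$:
>
> 1. Let $j$ be the largest open level with $x\in K_j$. If $j=J$, *restart* from the initial state and take $j=0$.
> 2. Predict $\mathrm{sign}(w_j\cdot\psi_j(x))$. On a mistake, add $y\psi_j(x)$ to $w_j$ and add $x$ to the batch of level $j$.
> 3. If this batch has $M$ points, let $\Sigma$ be the average of $xx^\top$ over it, and do the following.
>    - If level $j+1$ is not open, open it with $W_{j+1}$ the bottom space of $\Sigma$ and $A_{j+1}=\frac12s_{j+1}^2I$.
>    - Otherwise, add to $A_{j+1}$ the compression of $\Sigma$ to $W_{j+1}$.
>    - In either case, reset levels $j$ and $j+1$.

### 4.2 The Query Rule

The disagreement-based rule queries $x$ if some halfspace close to $h$ labels $x$ differently. It overqueries because that halfspace may be tailored to all $d$ coordinates of $x$.

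Our rule looks for a halfspace close to $h$ while reading only $\mathrm{poly}(L)$ bits about $x$. It chooses these bits adaptively. When a search fails, the dual certificate identifies the next low-dimensional projection to read. This is enough to detect the errors of the fixed target. At the same time, the rule can produce only $e^{\mathrm{poly}(L)}$ halfspaces, which lets us compare its query probability with $\Phi$.

To *round* a vector in a subspace $W$, we round its coordinates in a fixed orthonormal basis of $W$ to multiples of $\rho/(16\sqrt d)$. The error has norm at most $\rho/16$. All choices below are deterministic given the pool.

> **Algorithm 3: Query-Rule$(x)$**
>
> 1. If $x$ is not typical, return "query". Otherwise put $z=h(x)x$.
> 2. If $d<L^{42}$, round $z$ to $\hat z$ and run Search$(\{\|v\|\le2,\ v\cdot\hat z\le-\rho/4\},b_0)$. Return "query" if it finds a witness, and "do not query" otherwise.
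> 3. Set $V_0=\{0\}$. For $i=0,\dots,L^4$:
>    - Round $z_{V_i}$ to $\hat z_i\in V_i$. Put $b=s_i/(12L^6)$ and
>    $$C_i=\{v:\|v\|\le1,\ \|v_{V_i^\perp}\|\le s_i,\ v\cdot\hat z_i\le L^{11}s_i\}.$$
>    - Run Search$(2C_i,b)$. If it finds a witness, return "query".
>    - Otherwise it returns a list $(g_t,U_t)_t$. Find convex weights $\lambda_t$ with $\max_{v\in C_i}\sum_t\lambda_tg_t\cdot v\le3b$.
>    - Let $P_t$ be the projection onto $U_t^\perp$. Let $V_{i+1}$ be spanned by the eigenvectors of $\sum_t\lambda_tP_t$ with eigenvalue below $\frac12$.
> 4. Return "do not query".

The search is a cutting-plane method. Its cuts are averaged Perceptron updates. Put $\beta=\rho/(L^8\sqrt d)$.

> **Algorithm 4: Search$(C,b)$**
>
> Run the ellipsoid method from the ball of radius $2$ until the volume is less than that of a ball of radius $\beta$. At a center $w$:
>
> 1. If $w\notin C$, cut with a hyperplane separating $w$ from $C$, and continue with the next center.
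> 2. Let $Z$ be the pool vectors with $w\cdot z<b$, and let $n=|Z|$. If $n<L^9rm$, return the *witness* $w$.
> 3. Set $S=Z$. Maintain $\Sigma=\frac{\rho^2}2I+\frac1n\sum_{z\in S}zz^\top$ and its bottom space $U$. While some $z\in S$ has $z_U^\top\Sigma^{-1}z_U>L^8$, delete that $z$ from $S$.
> 4. Let $g$ be the mean of $S$. Record $(g,U)$, and cut, keeping $\{v:g\cdot v\ge g\cdot w\}$.
>
> If no witness is found, return the list of recorded pairs.

## 5 Performance Guarantees

All proofs are in the appendices.

### 5.1 Active Learning under Adversarial Noise

**Theorem 1.** *Suppose $\mu$ is $\sigma$-smooth and the labels satisfy the $\nu$-adversarial noise condition with respect to $h^\star$, where $\nu\le\epsilon/L^{53}$. Then with probability at least $1-\delta$:*

1. *Algorithm 1 outputs a halfspace $h_w$ with $\mu(h_w\ne h^\star)\le\epsilon$.*
2. *It queries at most $\varphi dL^{55}$ labels.*
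3. *It draws at most $d^2L^{54}/\epsilon$ unlabeled examples.*
4. *It runs in time $\mathrm{poly}(d,1/\epsilon,L)$.*

The algorithm does not need to know $\varphi$. The theorem rests on the following guarantee for the query rule.

**Lemma 2 (Query-Rule).** *Let $h$ be any classifier with $\mu(h\ne h^\star)\le r$, where $e^{-L/50}\le r\le1$. With probability at least $1-2e^{-L/4}$ over the pool, the following hold for a fresh $x\sim\mu$:*

1. *The probability that $h(x)\ne h^\star(x)$ and $x$ is not queried is at most $2\xi$.*
2. *The probability that $x$ is queried is at most $\Phi(3L^9r)+2r$.*
3. *The rule runs in time $\mathrm{poly}(d,1/r,L)$.*

### 5.2 Adaptive Adversaries

In the online model, the adversary chooses a $\sigma$-smooth distribution in each round, as a function of the history. The base measure is fixed. The example $x_t$ is drawn from the chosen distribution, and its label $y_t$ is arbitrary.

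**Theorem 2.** *Fix a halfspace $h^\star$ in advance, and let $T\le e^{L/10}$. With probability at least $1-2e^{-L/4}$, Algorithm 2 makes at most*
$$L^{42}\big(d+|\{t\le T:y_t\ne h^\star(x_t)\}|\big)$$
*mistakes in $T$ rounds. Each round takes time $\mathrm{poly}(d,L)$.*

### 5.3 Comparison with Lower Bounds

**Proposition 1.**

1. *If the density of $\mu$ is within a constant factor of an isotropic log-concave density, and the boundary of $h^\star$ passes through the origin, then $\varphi=L^{O(1)}$.*
2. *If $\mu$ is the standard Gaussian and the smaller class of $h^\star$ has mass $p\ge\epsilon$, then $\varphi=L^{O(1)}/p$.*

In the first case, $\Omega(d\ln\frac1\epsilon)$ labels are necessary already for noiseless Gaussian data [KMT93]. In the second, with $\epsilon\le p/2$, a learner that has $m$ unlabeled examples needs $\tilde\Omega(d/(p\ln m))$ labels [DKM24]. So, among learners with polynomially many unlabeled examples, the product $\varphi d$ cannot be improved in general by more than logarithmic factors.

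## 6 Implications to Passive Learning

The *passive learner with parameter $r$* runs Algorithm 2 on $T=\lceil dL^{44}/r\rceil$ labeled examples. It then draws $T$ more. Among the $T$ classifiers used in the first phase, it returns the one with the fewest errors on the second sample.

**Corollary 1.** *Let $e^{-L/50}\le r\le1$ and $\nu\le r/L^{43}$. With probability at least $1-3e^{-L/4}$, the passive learner returns a classifier $h$ with $\mu(h\ne h^\star)\le r/2$.*

Thus $\tilde O(d/\epsilon)$ examples suffice for efficient learning at noise rate $\tilde\Omega(\epsilon)$ under every smooth distribution. This matches the noiseless lower bound of [L95] up to logarithmic factors.

## References

- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
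- [BS22] A. Block, M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. *NeurIPS*, 2022.
- [D16] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- [DDFS14] A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*, 2014.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.
- [DHM07] S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.
- [DIM26] I. Diakonikolas, G. Iakovidis, M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
- [DKM24] I. Diakonikolas, D. Kane, M. Ma. Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*, 2024.
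- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- [H07] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
- [HRS21] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- [KMT93] S. Kulkarni, S. Mitter, J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.
- [L95] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- [M06] C. Monteleoni. Efficient algorithms for general active learning. *COLT*, 2006.
- [P12] G. Paouris. Small ball probability estimates for log-concave measures. *Trans. AMS*, 2012.
- [S21] J. Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. *ICML*, 2021.
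- [YZ17] S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. *NIPS*, 2017.
- [ZC14] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NIPS*, 2014.
- [ZL21] C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.

## A Proofs of Theorem 1 and Corollary 1

**Proof of Corollary 1.** The expected number of noisy labels in the first phase is at most $2dL$. By the Chernoff bound there are at most $4dL$, except with probability $e^{-L}$. Theorem 2 then bounds the number of mistakes by $5dL^{43}$.

Let $X_t$ indicate a mistake in round $t$, and let $p_t$ be the error rate of the classifier used in that round. The process $\exp\sum_t((1-1/e)p_t-X_t)$ is a supermartingale. So, except with probability $e^{-L}$,
$$\sum_tp_t\le2\Big(\sum_tX_t+L\Big)\le12dL^{43}.$$
Hence some classifier has error rate at most $12r/L$.

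By Chernoff bounds, except with probability $(T+1)e^{-rT/32}$, this classifier has validation error at most $r/8$, and every classifier with error rate above $r/4$ has validation error above $r/8$. The selected classifier therefore satisfies $\mu(h\ne h^\star)\le r/4+\nu\le r/2$. ∎

**Proof of Theorem 1.** There are at most $L$ epochs, and $r\ge\epsilon/(6L^9)\ge e^{-L/50}$ throughout. We show by induction that $\mu(h\ne h^\star)\le r$. This is trivial for $r=1$.

In an epoch, condition on a pool satisfying Lemma 2. The examples given to the passive learner are i.i.d. with marginal $\mu$. Their labels differ from $h^\star$ with probability at most $\nu+2\xi\le r/L^{43}$. Corollary 1 gives the induction step.

1. With high probability the final pool is good in the sense of Lemma 3 below. By Lemma 5, Search returns a witness $w$, and $\mu(h_w\ne h)\le2L^9r$. Thus $\mu(h_w\ne h^\star)\le3L^9r\le\epsilon$.
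2. In every epoch $3L^9r>\epsilon$, so each example is queried with probability at most $3L^9r\varphi+2r\le4L^9r\varphi$. The epoch uses at most $4dL^{44}/r$ examples. By the Chernoff bound it makes at most $32\varphi dL^{53}$ queries, except with probability $e^{-L}$. Sum over the epochs.
3. Each value of $r$ accounts for at most $6d^2L^{44}/r$ examples, and the values of $1/r$ sum to at most $12L^9/\epsilon$.
4. This follows from item 3 and the running times in Lemmas 2 and 5 and Theorem 2.

The total failure probability is $O(Le^{-L/4})\le\delta$. ∎

## B Performance Guarantees of Layered-Perceptron

**Proof of Theorem 2.** Assume the conclusions of Lemma 6 (Appendix D). Assume also that, in every round and for every open level $j$,
$$|u_{W_j^\perp}\cdot x_t|\le L\|u_{W_j^\perp}\|.\tag{1}$$
Each $W_j$ is determined before $x_t$ is drawn. So (1) fails with probability at most $T(J+1)\xi\le e^{-L/4}$, by Lemma 1.

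Call the period between two restarts a *run*. Call a round *corrupted* if $y_t\ne h^\star(x_t)$.

**Claim 1.** *Each $A_j$ is updated fewer than $L^7$ times in a run, and a run contains at most $6dL^{41}$ mistakes.*

Consider a batch of level $j-1$ that is used to update $A_j$. The operator $A_j$ was constant while the batch was collected, and all points of the batch lie outside $K_j$. Hence the added operator $\Sigma'$ has $\mathrm{tr}(A_j^{-1}\Sigma')>1$, and
$$\det(A_j+\Sigma')\ge\det(A_j)\big(1+\mathrm{tr}(A_j^{-1}\Sigma')\big)>2\det A_j.$$
The eigenvalues of $A_j$ are initially at least $2^{-4L^4-1}$. After $k$ updates they are at most $1+kL^2d$. Therefore
$$k\le L^2\big(4L^4+1+\log_2(1+kL^2d)\big),$$
which fails for $k=L^7$.

So each level completes at most $L^7$ batches. It also has at most $L^7$ incomplete ones: one for each update of its own operator, and the last. The run has at most $2JL^7M\le6dL^{41}$ mistakes.

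**Claim 2.** *As long as a run has had at most $d$ corrupted rounds, every open level $j\ge1$ satisfies*
$$\|u_{W_j^\perp}\|\le6L^{-5}s_j,\qquad u_{W_j}^\top A_ju_{W_j}\le s_j^2.\tag{2}$$

We use induction over the rounds. By (1), (2) and Cauchy–Schwarz, every example $x\in K_j$ satisfies
$$|u\cdot x|\le2Ls_j.\tag{3}$$
For $j=0$ this follows from (1) alone.

Consider a completed batch of level $j$. The feature map $\psi_j$ was constant while it was collected. Put $v=u_{W_j^\perp}+A_j^{1/2}u_{W_j}$. Then $v\cdot\psi_j(x)=u\cdot x$ and $\|v\|^2\le2s_j^2$. Each update occurs when $y\,w_j\cdot\psi_j(x)\le0$, and $\|\psi_j(x)\|^2\le2L^2d$. Hence $\|w_j\|^2\le2L^2dM$ at the end, and
$$\sum_{\text{batch}}y\,u\cdot x=v\cdot w_j\le2Ls_j\sqrt{dM}.$$
On uncorrupted rounds $y\,u\cdot x=|u\cdot x|$. By (3),
$$\sum_{\text{batch}}|u\cdot x|\le2Ls_j\sqrt{dM}+4Ls_jd\le6Ls_j\sqrt{dM}.$$
Using (3) once more,
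$$u^\top\Sigma u\le12L^2s_j^2\sqrt{d/M}\le L^{-12}s_j^2=4L^{-12}s_{j+1}^2.\tag{4}$$

Write $W=W_{j+1}$. Suppose first that this batch opens level $j+1$. By Lemma 6, at least half its points have $\|x_W\|\ge\frac12$. So the $q$ smallest eigenvalues of $\Sigma$ sum to at least $\frac18$, and every eigenvalue on $W^\perp$ is at least $1/(8L^2)$. Now (4) gives $\|u_{W^\perp}\|^2\le32L^{-10}s_{j+1}^2$, which is the first part of (2). Initially $u_W^\top A_{j+1}u_W\le\frac12s_{j+1}^2$.

Suppose instead that the batch updates $A_{j+1}$. Its points arrived after $W$ was defined, so (1) applies to them. Since $u_W\cdot x=u\cdot x-u_{W^\perp}\cdot x$, the update increases $u_W^\top A_{j+1}u_W$ by at most
$$8L^{-12}s_{j+1}^2+72L^{-8}s_{j+1}^2\le80L^{-8}s_{j+1}^2.$$
There are fewer than $L^7$ updates, so the total increase is at most $\frac12s_{j+1}^2$. This proves Claim 2.

While (2) holds, an example in $K_J$ would have $|u\cdot x|\le2L\rho^2<\rho$, contrary to Lemma 6. So every run that ends in a restart contains more than $d$ corrupted rounds. With $N$ corrupted rounds in total, there are at most $1+N/d$ runs. Claim 1 gives at most $6L^{41}(d+N)$ mistakes. Each round uses $O(J)$ matrix operations in dimension $d$. ∎

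## C Analysis of the Query Rule

Fix $h$ and $r$ as in Lemma 2. We write $z=h(x)x$, and use $\mu$ also for events about $z$.

### C.1 The Search Procedure

Call the pool *good* if:

- its examples satisfy the conclusions of Lemma 6;
- at most $2rm$ of them have $h(x)\ne h^\star(x)$;
- for all $w$ and $b$, if fewer than $L^9rm$ pool vectors have $w\cdot z<b$, then $\mu(w\cdot z<b)\le2L^9r$.

**Lemma 3.** *The pool is good with probability at least $1-2e^{-L/4}$.*

*Proof.* Lemma 6 applies because $m\le e^{L/10}$. The second property fails with probability at most $e^{-rm/3}$. By the relative Vapnik–Chervonenkis inequality for affine halfspaces, the third fails with probability at most $4(2m+1)^{d+1}e^{-L^9rm/8}$. Finally, $rm\ge d^2L^4$. ∎

From now on the pool is fixed and good. The next lemma says that every cut is correct for $u$. Moreover, a cut can be nearly tight at $u$ only if $u$ is close to the recorded subspace.

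**Lemma 4.** *Every pair $(g,U)$ recorded by Search satisfies*
$$g\cdot u\ge L^{-6}\max\{\|u_{U^\perp}\|,\rho\}.$$

*Proof.* Let $\Delta$ be the product of the $q$ smallest eigenvalues of $\Sigma$. It is the determinant of the compression of $\Sigma$ to $U$. A deletion multiplies the determinant on this same subspace by less than $1-L^8/n$. By Cauchy interlacing, the new $\Delta$ is at most the new determinant. Also
$$(\rho^2/2)^q\le\Delta\le(1+L^2d)^q,$$
and the logarithm of the ratio of these bounds is at most $3L^6$. So at most $3n/L^2\le n/2$ vectors are deleted.

Consider the final $S,\Sigma,U$, and put $a^2=u^\top\Sigma u$. Every pool vector has $|u\cdot z|\ge\rho$, and $|S|\ge n/2$. Hence
$$a\ge\rho,\qquad\frac1n\sum_{z\in S}(u\cdot z)^2\ge\frac{a^2}2.\tag{5}$$

Let $m_0=dL^4$, so that $m_0d\le rm\le n/L^9$. By Lemma 6, at least $n/4$ vectors of $S$ have $\|z_U\|\ge\frac12$. So all eigenvalues of $\Sigma$ on $U^\perp$ are at least $1/(16L^2)$, and
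$$\|u_{U^\perp}\|\le4La.\tag{6}$$

The subspace $U$ is invariant under $\Sigma$, so $u_U^\top\Sigma u_U\le a^2$. The stopping rule gives $|u_U\cdot z|\le L^4a$ on $S$. Put $H=2L^4$. By (6) and Lemma 6, all but $m_0$ vectors of $S$ satisfy $|u\cdot z|\le Ha$. The exceptions satisfy $|u\cdot z|\le Ha\sqrt d$.

The exceptions contribute at most $m_0dH^2a^2/n\le a^2/4$ to the sum in (5). Therefore
$$\frac1n\sum_{z\in S}|u\cdot z|\ge\frac a{4H}.$$
At most $2rm$ pool vectors have $u\cdot z<0$. Their contribution to the last sum is at most
$$\frac{(2rm+m_0\sqrt d)Ha}n\le\frac{3Ha}{L^9}\le\frac a{16H}.$$
Thus $g\cdot u\ge\frac1n\sum_Su\cdot z\ge a/(8H)$. Combine this with (5) and (6). ∎

**Lemma 5.** *Let $C\subseteq\{\|v\|\le2\}$ be convex with an efficient separation oracle, and let $b\ge b_0$. Then Search$(C,b)$ runs in time $\mathrm{poly}(d,1/r,L)$, and:*

1. *A returned witness $w$ lies in $C$ and satisfies $\mu(w\cdot z<b)\le2L^9r$.*
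2. *If a list is returned, then $\min_tg_t\cdot v<2b$ for every $v$ whose $\beta$-ball lies in $C$.*
3. *If $b=b_0$ and the $\beta$-ball around $u$ lies in $C$, then a witness is returned.*

*Proof.* There are $O(d^2\ln\frac1\beta)$ iterations, each of polynomial cost. Item 1 holds because the pool is good.

Each recorded $g$ is an average of vectors with $w\cdot z<b$, so $g\cdot w<b$. Hence no cut removes a point of $\{v\in C:g_t\cdot v\ge b\ \forall t\}$. This set therefore contains no ball of radius $\beta$. Since $\beta\|g_t\|\le\rho/L^7\le b$, item 2 follows.

Item 3 follows from item 2, because Lemma 4 gives $g_t\cdot u\ge12b_0$. ∎

### C.2 Proof of Lemma 2 in High Dimension

Assume $d\ge L^{42}$.

**The rule is well defined and efficient.** The set $C_i$ is compact and convex, and contains the $\beta$-ball around $0$. So the $\beta$-ball around any of its points lies in $2C_i$. If Search returns a list, Lemma 5 and the minimax theorem give
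$$\min_\lambda\max_{v\in C_i}\sum_t\lambda_tg_t\cdot v=\max_{v\in C_i}\min_tg_t\cdot v\le2b.$$
Convex programming to additive accuracy $b$ finds the required weights in polynomial time. The matrix $I-\sum_t\lambda_tP_t$ is positive semidefinite with trace $q$. It has at most $2q$ eigenvalues above $\frac12$, so $\dim V_{i+1}\le2L^2$.

**The rule reads few bits.** For typical $x$, the execution depends on $x$ only through the *transcript* $(\hat z_0,\hat z_1,\dots)$. Each rounded coordinate takes at most $e^{L^4}$ values. There are $L^4+1$ rounds, each with at most $2L^2$ coordinates. So there are at most $e^{3L^{10}}$ transcripts, counting prefixes.

Consider all vectors $u_{V_i^\perp}$ that arise along some transcript. Consider also all vectors $w_{V_i^\perp}$, where $w$ is a witness found in round $i$ of some transcript. This family has at most $2e^{3L^{10}}$ members and does not depend on $x$. Call $x$ *generic* if
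$$|v\cdot x|\le\tfrac12L^{11}\|v\|\quad\text{for every $v$ in the family.}\tag{7}$$
By Lemma 1 and a union bound, $x$ is generic except with probability $\xi$.

**Item 1.** Suppose $x$ is typical and generic, $h^\star(x)\,u\cdot x\ge\rho$, and $h(x)\ne h^\star(x)$. Then $u\cdot z<0$. We show that $x$ is queried. This suffices, because atypical points are always queried.

We claim that $\|u_{V_i^\perp}\|\le s_i$ in every round that is reached. This holds for $i=0$. If it holds in round $i$, then (7) gives
$$u\cdot\hat z_i\le u\cdot z-u_{V_i^\perp}\cdot z+\rho/16\le L^{11}s_i.$$
So $u\in C_i$. If no witness is found, Lemma 4 gives
$$\|u_{V_{i+1}^\perp}\|\le2\Big\|\sum_t\lambda_tP_tu\Big\|\le2L^6\sum_t\lambda_tg_t\cdot u\le6L^6b=s_{i+1}.$$
This proves the claim. If the last round is reached, then $b=b_0$ and $u\in C_i$. By item 3 of Lemma 5, a witness is found.

**Item 2.** Fix a transcript that ends in round $i$ with a witness $w$, and put $b=s_i/(12L^6)$. Let $Q$ be the set of typical generic points that have this transcript and satisfy $h(x)=h^\star(x)$. Since $w\in2C_i$, (7) gives
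$$w\cdot z\le2L^{11}s_i+\rho/8+L^{11}s_i\le4L^{11}s_i\qquad(x\in Q).\tag{8}$$

The witness itself need not misclassify any point of $Q$. We show that a random perturbation of it does so with probability far above $\tau$, while staying close to $h^\star$. Let
$$w'=w+\kappa G,\qquad G\sim N(0,I_d),\qquad\kappa=\frac b{L^2\sqrt d}.$$
We claim that, for every $x\in Q$,
$$\mathbb P_G\big[h_{w'}(x)\ne h^\star(x)\ \text{ and }\ \mu(h_{w'}\ne h^\star)\le3L^9r\big]\ge\tfrac12e^{-L^{42}}.\tag{9}$$

Put $e=z/\|z\|$ and write $G=\alpha e+G'$ with $G'\perp e$. With probability at least $e^{-L^{42}}$ we have $\alpha\in[-L^{21}-1,-L^{21}]$. Fix such an $\alpha$. Typicality gives $\kappa\|z\|\ge s_i/(24L^9)$. By (8),
$$w'\cdot z\le4L^{11}s_i-L^{12}s_i/24<0.$$
So $h_{w'}(x)\ne h(x)=h^\star(x)$.

Now let $\bar z=h(\bar x)\bar x$ for an independent $\bar x\sim\mu$. Except with probability $(2d+1)\xi$, we have $\|\bar z\|\le L\sqrt d$ and $|e\cdot\bar z|\le L$. For such $\bar z$:

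- $|\kappa\alpha\,e\cdot\bar z|\le2b/L<b/2$, because $\sqrt d\ge L^{21}$.
- $\kappa G'\cdot\bar z$ is a centered Gaussian with standard deviation at most $b/L$. It exceeds $b/2$ in absolute value with probability at most $2e^{-L^2/8}$.

By Markov's inequality, with probability at least $\frac12$ over $G'$,
$$\mu(|\kappa G\cdot\bar z|\ge b)\le(2d+1)\xi+4e^{-L^2/8}\le r.$$
In that case item 1 of Lemma 5 gives $\mu(w'\cdot\bar z\le0)\le2L^9r+r$. Hence $\mu(h_{w'}\ne h^\star)\le3L^9r$, which proves (9).

Let $R$ be any region admissible in the definition of $\Phi(3L^9r)$. Integrate (9) over $x\in Q\setminus R$ and exchange the order of integration:
$$\tfrac12e^{-L^{42}}\mu(Q\setminus R)\le\mathbb E_G\Big[\mathbb 1\{\mu(h_{w'}\ne h^\star)\le3L^9r\}\,\mu(\{h_{w'}\ne h^\star\}\setminus R)\Big]\le\tau.$$
Summed over all transcripts, the sets $Q\setminus R$ have mass at most $2e^{3L^{10}+L^{42}}\tau\le\xi$. Every other queried point lies in $R$, is atypical, is not generic, or has $h(x)\ne h^\star(x)$. So the query probability is at most
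$$\mu(R)+r+(2d+2)\xi\le\mu(R)+2r.$$
Take the infimum over $R$. ∎

### C.3 Proof of Lemma 2 in Low Dimension

Assume $d<L^{42}$. The running time follows from Lemma 5.

Suppose $x$ is typical, $h(x)\ne h^\star(x)$ and $h^\star(x)\,u\cdot x\ge\rho$. Then $u\cdot\hat z\le-15\rho/16$, so the $\beta$-ball around $u$ lies in the set given to Search. By Lemma 5, $x$ is queried. This proves item 1.

For item 2, note that $\hat z$ takes at most $e^{dL^4}\le e^{L^{46}}$ values. So there are at most that many witnesses. Each satisfies $\mu(h_w\ne h^\star)\le3L^9r$. The witness for $x$ has $w\cdot z\le-\rho/4+\rho/8<0$, so $h_w(x)\ne h(x)$. For any admissible $R$, the query probability is therefore at most
$$\mu(R)+e^{L^{46}}\tau+r+2d\xi\le\mu(R)+2r.\qquad∎$$

## D Basic Lemmas

We use the following published facts. Here $c>0$ is an absolute constant, and $X\in\mathbb R^n$.

- If $X$ is isotropic log-concave, so are its orthogonal projections. Its one-dimensional marginals have density at most $1$ and satisfy $\mathbb P[|v\cdot X|>t]\le e^{1-t}$ for unit $v$. Its two-dimensional marginals have density at least $c$ on the centered disc of radius $1/9$ [LV07].
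- If $X$ is isotropic log-concave, then $\mathbb P[\|X\|\le a\sqrt n]\le a^{c\sqrt n}$ for $0<a<c$ [P12].
- If $X$ is uniform on the hypercube, then $\mathbb P[|v\cdot X|>t]\le2e^{-t^2/2}$ for unit $v$ (Hoeffding). For a $k$-dimensional subspace $W$, $\mathbb P[\|X_W\|^2\le k/2]\le2e^{-ck}$ (Hanson–Wright).
- If $X$ is uniform on the hypercube, $h$ is an affine halfspace and $0<a<\frac12$, there is a vector $w$ with $\|w\|\le\exp(O(\ln^3\frac1a))$ and $\mathbb P[h(X)\,w\cdot(X,1)<1]\le a$. This follows from [DDFS14] and is stated in this form in [DIM26, Lemma 2.4].

**Proof of Lemma 1.** We bound each probability under $\gamma$ and then multiply by $1/\sigma\le e^{L/100}$.

1. The constant coordinate changes $v\cdot x$ by at most $\|v\|$. So the probability under $\gamma$ is at most $e^{2-t}$.
2. If $q=d$, then $\|x_W\|=\|x\|\ge1$. Otherwise $W$ contains a subspace $W'$ of dimension $L^2-1$ orthogonal to the last coordinate. We have $\|x_W\|\ge\|x_{W'}\|$, and the small-ball bounds give $\gamma(\|x_{W'}\|<1)\le e^{-L}$.
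3. On the hypercube, use the last fact with $a=e^{-L}$ and normalize $w$. In the log-concave case, let $u=(u',u_d)$ be a unit vector defining $h^\star$. If $\|u'\|\ge\sqrt\rho$, the density bound gives $\gamma(|u\cdot x|<\rho)\le2\sqrt\rho$. Otherwise $|u_d|-\rho\ge\frac12$, and Chebyshev's inequality bounds this probability by $4\rho$.
4. For the upper bound, apply item 1 to each coordinate. For the lower bound, apply item 2 to $\lfloor d/q\rfloor\ge d/(2L^2)$ disjoint blocks of $q$ coordinates. ∎

**Lemma 6.** *Let $x_1,\dots,x_n$, with $n\le e^{L/10}$, be such that each has a $\sigma$-smooth distribution given the past. With probability at least $1-e^{-L/4}$:*

1. *Every $x_t$ is typical and satisfies $h^\star(x_t)\,u\cdot x_t\ge\rho$.*
2. *For every unit vector $v$, at most $dL^4$ of the points have $|v\cdot x_t|>2L$.*
3. *For every $q$-dimensional subspace $W$, at most $dL^4$ of the points have $\|(x_t)_W\|<\frac12$.*

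*Proof.* Item 1 fails with probability at most $n(2d+1)\xi$.

Take $\frac1{2L\sqrt d}$-nets of the unit sphere and of the rank-$q$ orthogonal projections in operator norm. By the volume bound, each can be chosen of size at most $e^{dL^3}$. For a fixed net element, the event $|v\cdot x_t|>L$, respectively $\|(x_t)_W\|<1$, has conditional probability at most $\xi$. The probability that it occurs $dL^4$ times is at most $(n\xi)^{dL^4}\le e^{-dL^4}$. Take a union bound over both nets. Since $\|x_t\|\le L\sqrt d$, passing to the nearest net element changes each quantity by at most $\frac12$. ∎

## E Proof of Proposition 1

Here $u$ is the unit vector defining $h^\star$. Suppose that, for all $s>0$ and all unit $w$,
$$\mu(|u\cdot x|\le s)\le\kappa_1s,\qquad\|w-u\|\le\kappa_2\,\mu(h_w\ne h^\star).$$
If $h_w(x)\ne h^\star(x)$, then $|u\cdot x|\le|(w-u)\cdot x|$. By item 1 of Lemma 1, the band $\{|u\cdot x|\le2\kappa_2r\ln\frac1\tau\}$ is admissible for $\Phi(r)$. Hence $\varphi\le1+2\kappa_1\kappa_2L^{47}$.

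To bound $\kappa_2$, first consider the unit disc in the plane and the halfplane with coefficient vector $e_1\in\mathbb R^3$. The halfplane with unit coefficient vector $w$ disagrees with it on area $\Omega(\|w-e_1\|)$. Near $e_1$, this holds because the area is $(1+o(1))\int_{-1}^1|w_2t+w_3|\,dt$. Away from $e_1$, it holds by continuity and compactness. Now project $x'$ onto a plane containing the normals of $h_w$ and $h^\star$.

In case 1, the projected density is $\Omega(1)$ on a centered disc of constant radius, and one-dimensional densities are $O(1)$. So $\kappa_1,\kappa_2=O(1)$.

In case 2, let $t=O(\sqrt L)$ be the distance from the boundary of $h^\star$ to the origin. Then $\kappa_1=O(1+t)$. The projected density is $\Omega(e^{-t^2/2})=\Omega(p)$ on the disc of radius $1/(1+t)$ around the boundary point nearest the origin. Mapping this disc to the unit disc changes areas, and distances between normalized coefficient vectors, by factors polynomial in $1+t$. So $\kappa_2=(1+t)^{O(1)}/p$. ∎
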